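# Limits of Time Reversal for Testing the Flatness of Nonlinear Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward-flatness of a discrete-time system can be tested by reversing time and applying the test for forward-flatness. We study how far this idea extends if time may be reversed repeatedly, with arbitrary forward-shift transformations in between. All transformations are smooth, time-invariant and invertible around a fixed equilibrium. For every $N\ge2$, we construct a flat quadratic system with seven states and three inputs for which every such procedure must pass through a system with at least $N+6$ states, however often time is reversed. On the other hand, $N+12$ states suffice. We also construct a flat quadratic system with four states and two inputs that needs $N/p+O(1)$ reversals if $p\ge1$ additional states are allowed.

## 1. Introduction

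Flatness goes back to Fliess et al. (1995) and means that the trajectories of a system correspond one-to-one to those of a trivial system. In discrete time, this correspondence may involve both forward- and backward-shifts (Guillot and Millérioux, 2020; Diwold et al., 2022). Kaldmäe (2022) gives necessary and sufficient conditions for the general case, but they involve free choices and partial differential equations.

Efficient tests exist when only one direction of time is involved. Forward-flat systems can be reduced step by step to smaller systems (Kolar et al., 2021), which leads to the geometric test of Kolar et al. (2023). Schrotshamer et al. (2026a) proved that a system is backward-flat if and only if its time-reversed *associated system* is forward-flat, and Kolar et al. (2026) turned this into a direct test. None of these tests increases the state dimension. Both classes can be linearized by attaching shift chains (Schrotshamer et al., 2026b). For two-input systems with an $(x,u)$-flat output, Schrotshamer et al. (2025) combine chains in both directions.

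This suggests an extension of the test of Schrotshamer et al. (2026a). One transforms the system using forward-shifts only, passes to the associated system, and repeats until a forward-flat system appears. We call this a *reversal scheme*. Its *length* is the number of reversals, and its *width* is the largest state dimension at which a reversal takes place. Every flat system has such a scheme (Proposition 4), so the question is how large it must be.

Our main result is that, around an equilibrium and with at least three inputs, the width cannot be bounded in terms of the numbers of states and inputs, even if the length is unrestricted. This remains true if two-sided transformations of bounded order are admitted as additional steps. For a family with two inputs, we determine the trade-off between length and width up to an additive constant. This family needs unbounded width for a single reversal, but only width five for many reversals. The main result therefore says more than that a single dynamic extension may have to be large.

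The proofs adapt several known ideas. Lemma 11 is a two-sided variant of the ruled-manifold argument of Sluis (1993) and Rouchon (1994), whose forward-shift counterpart appears in Kolar et al. (2021). The examples are built on a Szegő recursion with geometric coefficients, as for the Rogers–Szegő polynomials (Simon, 2005). Reversal schemes resemble the decomposition of conjugacies into splittings and amalgamations in symbolic dynamics (Williams, 1973). The closest published lower bound we know is the continuous-time flat system without an $(x,u)$-flat output of Gstöttner et al. (2022).

Section 2 introduces reversal schemes. Section 3 presents the two families, states the main theorems and proves the upper bounds. Section 4 proves the lower bounds.

*Notation.* The forward-shift operator is $\delta$. We write $h^+=\delta h$, $h_{[t]}=\delta^th$ and $h_{[i,j]}=(h_{[i]},\dots,h_{[j]})$. Multi-indices are read componentwise. Functions are called *independent* if their differentials at the equilibrium are linearly independent.

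## 2. Discrete-Time Systems and Flatness

### 2.1 Realizations and Associated Systems

We consider smooth systems
$$x^+=f(x,u),\qquad \dim x=n,\quad \dim u=m,\qquad \operatorname{rank}\partial_{(x,u)}f=n, \tag{1}$$
around an equilibrium at the origin. Choose $m$ functions $\zeta=g(x,u)$ with $g(0,0)=0$ such that $(f,g)$ is a local diffeomorphism, and write its inverse as
$$x=\psi_x(x^+,\zeta),\qquad u=\psi_u(x^+,\zeta).$$
We allow $n=0$, which is the *trivial system*. We do not require independent inputs, i.e. $\operatorname{rank}\partial_uf=m$, although all nontrivial systems that we construct have them.

Let $\mathcal O$ be the ring of germs of smooth functions of finitely many of the coordinates $(\dots,\zeta_{[-1]},x,u,u_{[1]},\dots)$. The shift $\delta$ is an automorphism of $\mathcal O$. A *coordinate system* of $\mathcal O$, or of a subring, is a family of independent elements vanishing at the origin such that every element is a smooth function of finitely many of them.

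**Definition 1.** A *realization* $S$ of (1) is a system of the form (1) with $m$ inputs, together with tuples $\bar x,\bar u,\bar\zeta$ in $\mathcal O$ that satisfy its equations, such that $(\dots,\bar\zeta_{[-1]},\bar x,\bar u,\bar u_{[1]},\dots)$ is a coordinate system of $\mathcal O$. We put $\dim S=\dim\bar x$. The *future* $\mathcal F(S)$ consists of the functions of $\bar x,\bar u,\bar u_{[1]},\dots$. The *past* $\mathcal P(S)$ consists of the functions of $\bar x,\bar\zeta_{[-1]},\bar\zeta_{[-2]},\dots$.

A shift of a realization is again a realization. If the inputs are independent, the future is generated by the state and its forward-shifts, and the past by the state and its backward-shifts.

The shifts of a flat output are independent (Diwold et al., 2022). Hence (1) is *flat* exactly if it has a trivial realization, whose input is then a flat output. It is *forward-flat* if some trivial realization has the same future as (1), and *backward-flat* if some trivial realization has the same past.

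A realization with the same future as (1) is called *forward-equivalent* to (1). This means that the variables of each system are functions of the variables of the other and their forward-shifts. Examples are static feedback, prolongations and the reductions behind the forward-flatness test.

The *associated system* $\Sigma^*$ of a system $\Sigma$ is $z^+=\psi_x(z,v)$ (Schrotshamer et al., 2026a). Since $\delta^{-1}x=\psi_x(x,\zeta_{[-1]})$, it is described by the same ring $\mathcal O$ with the shift $\delta^{-1}$, the state $x$ and the input $\zeta_{[-1]}$. Passing to $\Sigma^*$ thus exchanges past and future.

**Lemma 2.** *Let $S$ be a realization.*

1. *Suppose that $(\tilde x,\tilde u,\tilde u_{[1]},\dots)$ with $\dim\tilde u=m$ is a coordinate system of $\mathcal F(S)$, and that $\tilde x^+$ is a function of $(\tilde x,\tilde u)$. Then $\tilde x$ and $\tilde u$ are state and input of a realization with the future $\mathcal F(S)$.*
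2. *Let the tuple $h$ vanish at the origin, and let $(\bar x,h)$ be independent. If $h$ is a function of $(\bar x,\bar u)$, then $(\bar x,h)$ is the state of a realization with the future $\mathcal F(S)$. If $h$ is a function of $\delta^{-1}(\bar x,\bar u)$, then $(\bar x,h)$ is the state of a realization with the past $\mathcal P(S)$. Independence of the inputs is preserved.*

*Proof.* (1) The functions $\tilde x^+$ are independent, so the new system satisfies the rank condition in (1), and $\tilde\zeta$ can be chosen. Then $(\tilde\zeta_{[-t,-1]},\tilde x,\tilde u,\dots)$ is a coordinate system of $\delta^{-t}\mathcal F(S)$, and these rings exhaust $\mathcal O$.

(2) In the first case, make $h$ a part of the input and prolong this part once. The second case is the first one applied to the associated system. ∎

### 2.2 Reversal Schemes

**Definition 3.** A *reversal scheme* of length $r$ for $\Sigma$ consists of systems $\Sigma_1,\dots,\Sigma_r$ such that $\Sigma_1$ is forward-equivalent to $\Sigma$, each $\Sigma_{i+1}$ is forward-equivalent to $\Sigma_i^*$, and $\Sigma_r^*$ is forward-flat. Its *width* is the largest state dimension of $\Sigma_1,\dots,\Sigma_r$. Length zero means that $\Sigma$ is forward-flat.

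The backward-flatness test is the case $r=1$, $\Sigma_1=\Sigma$. The definition places no bound on the orders of the forward-equivalences.

Since each reversal exchanges past and future, a scheme amounts to a sequence of realizations
$$S_0=\Sigma,\ S_1,\ \dots,\ S_r,\ S_{r+1},\qquad S_{r+1}\text{ trivial}, \tag{2}$$
in which $S_i$ and $S_{i+1}$ share the future for even $i$ and the past for odd $i$. The width is $\max_{1\le i\le r}\dim S_i$.

To construct a scheme, it suffices that the first two members share the future and that all other neighbours share the past or the future. Alternation is then obtained by deleting members.

The following proposition shows that reversal schemes reach all flat systems. It is in the spirit of Proposition 14 of Schrotshamer et al. (2025) and is not needed for the lower bounds.

**Proposition 4.** *A system with a reversal scheme is flat, and every flat system has a scheme of length one.*

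*Proof.* The first claim follows from (2).

For the second, let $\mathcal F$ be the future of the system, and shift a flat output $y$ so that it lies in $\mathcal F$. Choose $L\geq1$ such that all $u_{[j]}$ with $j\ge L$ depend only on $y,y_{[1]},\dots$. The tuple $\chi=(x,u_{[0,L-1]})$ is a function of $y_{[-R_1,R_2-1]}$ for some integers $R_1,R_2\ge1$. Put $y'=y_{[-R_1,-1]}$ and $M=\partial_{y'}\chi$. Then
$$d\chi=M\,dy'+\partial_{y_{[0,R_2-1]}}\chi\;dy_{[0,R_2-1]}.$$

Expand $dy'$ in the original coordinates, and let $K$ be the coefficient of $d\chi$. The forms $d\zeta_{[-j]}$ cancel in $M\,dy'$, because they occur in neither of the other two terms. Thus $d\chi\equiv MK\,d\chi$ modulo $dy,dy_{[1]},\dots$, which gives $M=MKM$. So $MK$ is idempotent, and $\operatorname{rank}M=\operatorname{tr}(MK)$ is locally constant.

Consequently, we can select components $h$ of $\chi$ such that $\tilde x=(h,y_{[0,R_2-1]})$ is independent and $\chi$ is a function of $\tilde x$. With $\tilde u=y_{[R_2]}$, the family $(\tilde x,\tilde u,\tilde u_{[1]},\dots)$ is a coordinate system of $\mathcal F$, and $\tilde x^+$ does not depend on $\tilde u_{[1]},\tilde u_{[2]},\dots$. Lemma 2 gives a realization with the future $\mathcal F$ and independent inputs. Its past consists of the functions of the $y_{[t]}$ with $t<R_2$. This is the past of the trivial realization with the input $y_{[R_2]}$. ∎

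## 3. Two Families of Flat Systems

### 3.1 The Systems and the Main Results

For an integer $N\ge1$, let $\Gamma_N$ be the system
$$\begin{aligned}
a^+&=u^1, & z^{1,+}&=z^1+a+au^1-bu^2,\\
b^+&=u^2, & z^{2,+}&=4z^2+a+a\,(u^1+2^Nu^2-2a-2^{N+1}b)
\end{aligned} \tag{3}$$
with four states and two inputs. Let $\Lambda_N$ be the system with seven states and three inputs that consists of (3) and
$$\begin{aligned}
c^+&=u^3, & z^{3,+}&=2z^3+a+bu^3+cu^1,\\
&& z^{4,+}&=3z^4+a+bu^3+cu^1+cu^3.
\end{aligned} \tag{4}$$
We take $\zeta=(a,b)$ and $\zeta=(a,b,c)$, respectively. The $z^i$ together with all shifts of $\zeta$ form a coordinate system. We write $(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(1,4,2,3)$.

**Theorem 5.** *Let $N\ge2$. The system $\Lambda_N$ is flat around the origin. Each of its reversal schemes around the origin has width at least $N+6$, regardless of its length, and there is one of width at most $N+12$.*

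*For all $m\ge3$ and $n\ge m+4$, the same lower bound holds for a flat quadratic system with $n$ states and $m$ independent inputs.*

**Theorem 6.** *Let $N\ge2$. The system $\Gamma_N$ is flat around the origin, but has no reversal scheme of width at most four there. For every integer $p\ge1$, the least length $r$ of a scheme of width at most $4+p$ satisfies*
$$\frac{N-1}{p}\le r\le\left\lceil\frac Np\right\rceil+4.$$

### 3.2 A Sequence of Realizations

Starting from $(a_N,b_N)=(a,b)$, define linear combinations of shifts of $a$ and $b$ by
$$s_k=a_k+2^kb_k,\quad e_k=2^ka_k+b_k\quad(k\ge1),\qquad a_{k+1}=s_k,\quad b_{k+1}^+=e_k\quad(k\ge0). \tag{5}$$
These relations can be solved in both directions. They determine $(a_k,b_k)$ for all $k\ge1$ and $(s_k,e_k)$ for all $k\ge0$. The shifts of each of these pairs form a basis of the linear span of the shifts of $(a,b)$.

For $k\ge0$, put
$$Q^1_k=s_ks_k^+-e_ke_k^+,\qquad Q_k^2=(s_k-2^ke_k)(s_k^+-2s_k).$$
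Substituting (5) gives, for $k\ge1$,
$$Q^1_k=(1-4^k)(a_ka_k^+-b_kb_k^+),\qquad Q^2_k=(1-4^k)\,a_k(s_k^+-2s_k). \tag{6}$$
For $k\ge0$, it gives
$$\begin{aligned}
a_{k+1}a_{k+1}^+-b_{k+1}b_{k+1}^+&=Q_k^1+(\delta-1)(e_kb_{k+1}),\\
a_{k+1}(s_{k+1}^+-2s_{k+1})&=Q_k^2+(\delta-4)(2^ks_kb_{k+1}).
\end{aligned} \tag{7}$$
Moreover, for every function $h$ and every $\lambda\ne0$,
$$h\,b_{k+1}=\lambda^{-1}h^+e_k-\lambda^{-1}(\delta-\lambda)(h\,b_{k+1}). \tag{8}$$
A term $(\delta-\lambda)w$ in an equation $z^+=\lambda z+\cdots$ is removed by replacing $z$ with $z-w$.

**Lemma 7.** *There are functions $z_k^i$ with $z_N^i=z^i$, linear forms $\ell^i_k$ and constants $\mu_k\neq0$ with the following properties.*

1. *For $i=1,2$ and $k\ge0$,*
$$z_k^{i,+}=\lambda_iz_k^i+\ell_k^i(s_k,e_k)+\mu_kQ_k^i. \tag{9}$$
*The difference $z_k^i-z_{k+1}^i$ is a polynomial in $s_k,e_k,b_{k+1}$, and $z_{k+1}^{i,+}$ is a polynomial in $z_k^i,s_k,e_k,s_k^+$.*
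2. *For $i=3,4$, $0\le k<N$ and $d=N-k$,*
$$z_k^{i,+}=\lambda_iz_k^i+\ell_k^i(s_k,e_k)+\lambda_i^{-d}e_kc_{[d+1]}+c\,s_k^++G_k^i(s_k,e_k,c_{[0,d]}), \tag{10}$$
*where $G_k^i$ is a quadratic form each of whose terms contains one of the variables $c_{[0,d]}$. The difference $z_k^i-z_{k+1}^i$ is a polynomial in $b_{k+1},c_{[0,d]}$.*
3. *$\ell_0^i(1,1)>0$ for all $i$.*

*Proof.* (1) For $k=N$, equation (9) is (3) with $\ell_N^i=a$ and $\mu_N=(1-4^N)^{-1}$. Write $\ell_{k+1}^i=\rho a_{k+1}+\sigma b_{k+1}$, where $\rho,\sigma$ depend on $i$ and $k$. By (6), (7) and (8) with $h=1$, the equations for $k+1$ and $k$ correspond to each other under
$$\mu_k=(1-4^{k+1})\mu_{k+1},\qquad \ell_k^i=\rho s_k+\sigma\lambda_i^{-1}e_k,$$
$$z_{k+1}^1=z_k^1+(\mu_ke_k-\sigma)\,b_{k+1},\qquad z_{k+1}^2=z_k^2+(\mu_k2^ks_k-\sigma/4)\,b_{k+1}.$$
This defines all data for $k<N$ and for $k>N$. In $z_{k+1}^{1,+}$ the terms $e_ke_k^+$ cancel, and in $z_{k+1}^{2,+}$ the variable $e_k^+$ does not occur.

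(2) For $k=N-1$, apply (8) to the term $b\,c_{[1]}$ in (4). For smaller $k$, start from (10) with the index $k+1$ and substitute
$$e_{k+1}=2^{k+1}s_k+b_{k+1},\qquad s_{k+1}=s_k+2^{k+1}b_{k+1},\qquad s_{k+1}^+=s_k^++2^{k+1}e_k.$$
Then apply (8) to every term containing $b_{k+1}$. Only the term $\lambda_i^{-(d-1)}b_{k+1}c_{[d]}$ produces $c_{[d+1]}$, and (10) follows.

(3) As $k$ decreases from $N$ to $1$, the linear term remains a nonzero combination of $a_k,b_k$ with nonnegative coefficients. The last step turns it into such a combination of $s_0,e_0$. ∎

**Example 8.** For $N=1$ we have $s_0=a$, $e_0=u^2$, $z_0^1=z^1-bu^2$ and $z_0^2=z^2-ab$. The equations (9) read
$$z_0^{1,+}=z_0^1+s_0+s_0s_0^+-e_0e_0^+,\qquad z_0^{2,+}=4z_0^2+s_0+(s_0-e_0)(s_0^+-2s_0).$$
Both quadratic terms vanish on trajectories with $s_0=e_0$. This is the source of flatness for every $N$.

By Lemma 7, the tuples
$$X_k=(s_k,e_k,z_k^1,z_k^2)\quad(k\ge0),\qquad Y_k=(X_k,c_{[0,N-k]},z_k^3,z_k^4)\quad(0\le k\le N)$$
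are the states of realizations of $\Gamma_N$ and $\Lambda_N$, respectively. Their inputs are $(s_k^+,e_k^+)$ and $(s_k^+,e_k^+,c_{[N-k+1]})$. We denote these realizations by their states. For $k=N$ they are the original systems in other linear coordinates. Note that
$$\dim Y_k=N+7-k.$$

**Lemma 9.** *For $0\le i\le j$, the tuples*
$$U_{ij}=(X_i,X_{i+1},\dots,X_j),\qquad V_{ij}=(X_i,\delta X_{i+1},\dots,\delta^{j-i}X_j)$$
*each contain $4+j-i$ independent functions. Moreover, $\Gamma_N$ has two realizations of dimension $4+j-i$: one with the future $\mathcal F(X_j)$ and the past $\mathcal P(X_i)$, and one with the future $\mathcal F(X_i)$ and the past $\delta^{j-i}\mathcal P(X_j)$.*

*Proof.* By (5),
$$s_{k+1}=s_k+2^{k+1}\delta^{-1}e_k,\qquad e_{k+1}=2^{k+1}s_k+\delta^{-1}e_k.$$
Hence $e_{i+l}$ equals $\delta^{-l}e_i$ plus a combination of higher shifts of $s_i,e_i$. Likewise, $\delta^ls_{i+l}$ equals $\delta^ls_i$ plus a combination of lower shifts. This proves the first claim.

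By Lemma 7, $X_k$ is a function of $X_{k+1}$ and $b_{k+1}^+$. Starting from $X_j$, we can therefore adjoin $X_{j-1},\dots,X_i$ by Lemma 2, with one new state each time. The required independence follows from the first claim. The future remains $\mathcal F(X_j)$. The past is $\mathcal P(X_i)$, because $X_{k+1}$ is a function of $X_k$ and $\delta^{-1}X_k$.

Similarly, $\delta X_{k+1}$ is a function of $X_k$ and $s_k^+$. So $V_{ij}$ arises from $X_i$ by $j-i$ extensions that preserve the future. The past is $\delta^{j-i}\mathcal P(X_j)$, because $X_k$ is a function of $X_{k+1}$ and $\delta X_{k+1}$. ∎

### 3.3 Construction of Reversal Schemes

**Lemma 10.** *Let $S$ be a realization with the state $(y_{[0,D-1]},\xi)$ and the input $(y_{[D]},v)$, where $\dim y=m-1$, $\dim\xi=\nu\geq 1$ and $D\ge1$ is a multi-index. Suppose that*
$$\xi^+=A\xi+Bv+C,$$
*where $A,B,C$ are smooth functions of $y_{[0,D]}$ and the pair $(A(0),B(0))$ is controllable.*

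*If $\nu=1$, then $S$ is forward-flat. If $\nu\ge2$, then $S$ shares its past with a realization $S'$ of dimension $\dim S+m-1$. In turn, $S'$ shares its future with a realization of dimension $\dim S+m-2$ that satisfies the same assumptions with $\nu-1$ in place of $\nu$.*

*Proof.* For $\nu=1$ we have $B(0)\ne0$, and $(y,\xi)$ is a forward-flat output.

Let $\nu\ge2$. By controllability, the matrix $[A(0)\ \,B(0)]$ has rank $\nu$. Hence $(y_{[0,D]},\xi^+)$ is independent, and so is its backward-shift. By Lemma 2, adjoining $y_{[-1]}$ to the state gives a realization $S'$ with the same past.

Choose an invertible matrix $M(y_{[0,D]})$ with $MB=(0,\dots,0,1)^T$. In $S'$, apply the state transformation $\bar\xi=(\delta^{-1}M)\xi$. This yields
$$\bar\xi^+=MA(\delta^{-1}M)^{-1}\bar\xi+(0,\dots,0,1)^Tv+MC.$$
Omit the last equation and use the last component of $\bar\xi$ as an input instead of $v$. By Lemma 2, the result is a realization with the future of $S'$. It has the stated form with $(y_{[-1]},D+1,\nu-1)$ in place of $(y,D,\nu)$. At the origin we have applied a similarity transformation and removed a directly actuated state, and both operations preserve controllability. ∎

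*Proof of the upper bounds in Theorems 5 and 6.* With $\eta=s_0-e_0$, we have
$$Q_0^1=s_0\eta^++\eta s_0^+-\eta\eta^+,\qquad Q_0^2=\eta\,(s_0^+-2s_0).$$
Take $v=s_0^+$, and let $\xi$ consist of $s_0$ and the $z_0^i$. Then $X_0$ has the form of Lemma 10 with $y=\eta$ and $\nu=3$, and $Y_0$ has this form with $y=(\eta,c)$ and $\nu=5$. For $y\equiv0$, the equations are
$$s_0^+=v,\qquad z_0^{i,+}=\lambda_iz_0^i+\ell_0^i(1,1)\,s_0.$$
They are controllable, because the $\lambda_i$ are distinct and $\ell_0^i(1,1)\ne0$.

Consider $\Lambda_N$. For $k<N$, extend $Y_{k+1}$ by $b_{k+1}^+$ and $c_{[N-k]}$. The extension has at most $N+8$ states and shares its future with $Y_{k+1}$. Its state determines $Y_k$ and is a function of $Y_k$ and $\delta^{-1}e_k$, so it shares its past with $Y_k$. These steps connect $\Lambda_N$ with $Y_0$, which has $N+7$ states. Four applications of Lemma 10 lead to a forward-flat realization, and the extensions used have $N+9$, $N+10$, $N+11$ and $N+12$ states.

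Consider $\Gamma_N$. Put $k_l=\max(N-lp,0)$. For $l=1,\dots,\lceil N/p\rceil$, use alternately the first and the second realization of Lemma 9 with $(i,j)=(k_l,k_{l-1})$. After suitable shifts, the first of them shares its future with $\Gamma_N$, and neighbours share the past or the future. The last one shares its past or future with a shift of $X_0$.

Append this shift of $X_0$ and then the extension, the reduction and the next extension from Lemma 10. These four realizations have at most five states, and the last is forward-flat. The resulting scheme has width at most $4+p$ and length at most $\lceil N/p\rceil+4$.

In particular, both systems are flat. ∎

## 4. Lower Bounds for Reversal Schemes

### 4.1 Orders with Respect to a Realization

Let $S$ be any realization of $\Gamma_N$ or $\Lambda_N$, with variables $\bar x,\bar u,\bar\zeta$. Throughout this section we replace all functions by their Taylor series at the origin. Coordinate systems remain coordinate systems, and equal pasts or futures remain equal. The resulting ring has no zero divisors.

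For a finite tuple $X$, define the *orders*
$$\alpha(X)=\inf\{t\in\mathbb Z: X\subset\delta^t\mathcal P(S)\},\qquad \gamma(X)=\inf\{t\in\mathbb Z: X\subset\delta^{-t}\mathcal F(S)\}.$$
They lie in $\mathbb Z\cup\{-\infty\}$. The order $\alpha$ depends only on the past of $S$, and $\gamma$ only on its future. We have $\alpha(X^+)=\alpha(X)+1$ and $\gamma(X^+)=\gamma(X)-1$, and the orders of a function of $X$ do not exceed those of $X$. Since $\mathcal P(S)\cap\mathcal F(S)$ consists of the functions of $\bar x$,
$$\delta^tX\text{ is a function of }\bar x\quad\text{whenever}\quad\gamma(X)\le t\le-\alpha(X). \tag{11}$$

A nonzero linear combination of shifts of $a,b,c$ has finite orders. Otherwise, (11) would give infinitely many independent functions of $\bar x$.

If $z^+=\lambda z+G(W,W^+)$ with $\lambda\ne0$, then
$$\alpha(z)+1\le\max\{\alpha(z),\alpha(W)+1\},\qquad \gamma(z)\le\max\{\gamma(z)-1,\gamma(W)\}.$$
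Hence the orders of $z$ do not exceed those of $W$. For $k\ge1$ it follows that $X_k$ has the same orders as any pair of distinct members of $a_k,b_k,s_k,e_k$, since each such pair spans the same plane. Likewise, for $1\le k\le N$,
$$\alpha(Y_k)=\alpha(a_k,b_k,c_{[N-k]}),\qquad\gamma(Y_k)=\gamma(a_k,b_k,c). \tag{12}$$

Let $X$ have finite orders, and let $h$ be a linear combination of its components. We call $h$ *leading* in $X$ if $\alpha(h)=\alpha(X)$, and *trailing* in $X$ if $\gamma(h)=\gamma(X)$. An expression *splits* if it has the form $G(X)+H(X^+)$.

**Lemma 11.** *Suppose that $\alpha(X)+\gamma(X)\ge1$. Let $h_1,h_2,w_1,w_2$ be linear combinations of the components of $X$.*

1. *If $h_1w_1^+$ splits, then $h_1$ is not trailing or $w_1$ is not leading.*
2. *If $h_1w_1^++h_2w_2^+$ splits, $h_1$ is trailing and $w_1$ is leading, then $h_2$ is trailing and $w_2$ is leading.*

*Proof.* Write $\alpha=\alpha(X)$ and $\gamma=\gamma(X)$, and use the coordinate system
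$$(\dots,\bar\zeta_{[\alpha-1]},\bar x_{[\alpha]},\bar u_{[\alpha]},\bar u_{[\alpha+1]},\dots).$$
It contains $\bar\zeta_{[-\gamma]}$, because $-\gamma\le\alpha-1$. The ring $\delta^{\alpha+1}\mathcal P(S)$ arises from $\delta^\alpha\mathcal P(S)$ by adjoining the coordinates $\bar u_{[\alpha]}$. The ring $\delta^{-\gamma}\mathcal F(S)$ arises from $\delta^{1-\gamma}\mathcal F(S)$ by adjoining $\bar\zeta_{[-\gamma]}$.

Consider the commuting derivatives
$$D_i=\partial/\partial\bar u^i_{[\alpha]},\qquad E_j=\partial/\partial\bar\zeta^j_{[-\gamma]}.$$
They satisfy $D_iX=0$ and $E_jX^+=0$. Furthermore, $w$ is leading exactly if some $D_iw^+$ is nonzero, and $h$ is trailing exactly if some $E_jh$ is nonzero.

The operator $D_iE_j$ annihilates every expression that splits. Under the assumptions of (2), this gives
$$(E_jh_1)(D_iw_1^+)+(E_jh_2)(D_iw_2^+)=0\qquad\text{for all }i,j.$$
There are no zero divisors, so the first product is nonzero for some $i,j$. Then so is the second, which proves (2). Item (1) is the case $h_2=0$. ∎

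For $k\ge1$, equations (6) and (9) show that the products
$$a_ks_k^+\qquad\text{and}\qquad e_kb_k^+=a_ks_k^+-(a_ka_k^+-b_kb_k^+) \tag{13}$$
split with respect to $X_k$. For $k\le N$ they therefore also split with respect to $Y_k$.

### 4.2 The Number of Reversals

We attach one number to the past of $S$ and one to its future:
$$I(S)=\#\{k\ge1:\alpha(b_k)\ge\alpha(a_k)\},\qquad J(S)=\#\{k\ge1:\gamma(a_k)\ge\gamma(b_k)\}.$$
The next proposition shows that they are close to each other whenever $\dim S$ is small.

**Proposition 12.** *The numbers $I=I(S)$ and $J=J(S)$ are finite. If the integers $1\le i\le j$ both lie in the closed interval between $I$ and $J$, then*
$$\dim S\ge4+j-i.$$
*Every trivial realization has $I=J=0$, and the original system has $J=N$.*

*Proof.* In $X_k$, at most one of $a_k,b_k,s_k,e_k$ is not leading, and at most one is not trailing.

By (5), the inequality $\alpha(b_{k+1})\ge\alpha(a_{k+1})$ says that $s_k$ is not leading. It thus implies that $b_k$ is leading, i.e. $\alpha(b_k)\ge\alpha(a_k)$. Similarly, $\gamma(a_{k+1})\ge\gamma(b_{k+1})$ says that $e_k$ is not trailing, and it implies that $a_k$ is trailing. The sets defining $I$ and $J$ are therefore initial segments, and in $X_k$ we have
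$$\begin{aligned}
b_k\text{ leading}&\iff k\le I, &\qquad s_k\text{ leading}&\iff k\ge I,\\
a_k\text{ trailing}&\iff k\le J, & e_k\text{ trailing}&\iff k\ge J.
\end{aligned} \tag{14}$$
The orders of $X_{k+1}$ are those of $(s_k,\delta^{-1}e_k)$. Hence
$$\alpha(X_{k+1})=\begin{cases}\alpha(X_k)-1,&k<I,\\ \alpha(X_k),&k\ge I,\end{cases}\qquad\quad\gamma(X_{k+1})=\gamma(X_k)\quad\text{for }k<J. \tag{15}$$

If $I\le k\le J$, then $a_k$ is trailing and $s_k$ is leading. If $J\le k\le I$, then $e_k$ is trailing and $b_k$ is leading. In both cases, (13) and Lemma 11 force $\alpha(X_k)+\gamma(X_k)\le0$. By (11), $\delta^{-\alpha(X_k)}X_k$ is then a function of $\bar x$.

Apply this to $k=i,\dots,j$ and use (15). If $I\le J$, a shift of $U_{ij}$ is a function of $\bar x$. If $J\le I$, a shift of $V_{ij}$ is a function of $\bar x$. Lemma 9 now gives the bound on $\dim S$.

This bound excludes that exactly one of $I,J$ is infinite. If both were infinite, (15) would give $\alpha(X_k)+\gamma(X_k)\to-\infty$. For large $k$, more than $\dim S$ shifts of $a_k$ would be functions of $\bar x$ by (11), which is impossible.

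If $\dim S=0$, no positive integer lies between $I$ and $J$, so $I=J=0$. For the original system, every nonzero linear combination of $a$ and $b$ has $\gamma=0$. Thus $a_N$ and $e_N$ are both trailing, and (14) gives $J=N$. ∎

*Proof of the lower bounds in Theorem 6.* Consider a scheme (2) of width at most $4+p$, where $p\ge0$. For $0\le i\le r$, put
$$t_i=\begin{cases}\max\{1,J(S_i)\},&i\text{ even},\\ \max\{1,I(S_i)\},&i\text{ odd}.\end{cases}$$
The value $t_i$ is unchanged if $S_i$ is replaced by $S_{i+1}$, since these realizations share the relevant ring. Proposition 12 gives $t_0=N$ and $t_r=1$.

For $1\le i\le r$, the numbers $t_{i-1},t_i$ are $\max\{1,I(S_i)\}$ and $\max\{1,J(S_i)\}$ in some order. Proposition 12 therefore gives $|t_i-t_{i-1}|\le p$. Summing yields $rp\ge N-1$. For $N\ge2$ this also excludes $p=0$. ∎

### 4.3 The Dimension of the Intermediate Systems

Now let $S$ be a realization of $\Lambda_N$ with $N\ge2$. For $1\le k\le N$, consider the conditions
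$$(L_k):\ \ \alpha(a_k)>\alpha(b_k,c_{[N-k]}),\qquad\qquad (T_k):\ \ \gamma(b_k)>\gamma(a_k,c).$$
The first concerns only the past of $S$, and the second only its future.

**Proposition 13.**

1. *If $1\le K\le N-1$ and $\dim S\le N+6-K$, then the conditions $(L_k)$ and $(T_k)$ with $1\le k\le K+1$ are either all true or all false.*
2. *For a trivial realization, $(L_k)$ and $(T_k)$ are true for all $1\le k\le N$.*
3. *For the original system, $(T_1)$ is false.*

*Proof.* (1) Let $1\le k\le K$ and $d=N-k$. Since $\dim S<\dim Y_k$, relation (11) gives $\alpha(Y_k)+\gamma(Y_k)\ge1$. So Lemma 11 applies to $Y_k$.

Since $d\ge1$, we have $2^{-d}\ne3^{-d}$. The two equations (10) therefore show that $e_kc_{[d]}^+$ and $c\,s_k^+$ split separately. Together with (13), the four products
$$a_ks_k^+,\qquad c\,s_k^+,\qquad e_kb_k^+,\qquad e_kc_{[d]}^+ \tag{16}$$
split with respect to $Y_k$.

By (5) and (12), condition $(L_{k+1})$ says that $s_k$ is leading in $Y_k$, and $(T_{k+1})$ says that $e_k$ is trailing in $Y_k$. We obtain a cycle of implications:

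- If $(L_{k+1})$ holds, the first two products in (16) show that neither $a_k$ nor $c$ is trailing. This is $(T_k)$.
- If $(T_k)$ holds, then $e_k=2^ka_k+b_k$ is trailing. This is $(T_{k+1})$.
- If $(T_{k+1})$ holds, the last two products in (16) show that neither $b_k$ nor $c_{[d]}$ is leading. This is $(L_k)$.
- If $(L_k)$ holds, then $s_k=a_k+2^kb_k$ is leading. This is $(L_{k+1})$.

Taking $k=1,\dots,K$ proves the claim.

(2) By (1) with $K=N-1$, it suffices to prove $(L_N)$. Since $\dim S=0$, Lemma 11 applies to $Y_N$. Proposition 12 gives $I=J=0$, so $b$ is not leading and $a$ is not trailing in $Y_N$. By (4), the expressions $cc^+$ and $bc^++ca^+$ split.

Suppose that $c$ is leading. The first expression shows that $c$ is not trailing. By (12), $b$ is then trailing. But now the second expression and Lemma 11(2) show that $c$ is trailing, a contradiction. Hence neither $b$ nor $c$ is leading, which is $(L_N)$.

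(3) Since $J=N\ge1$, we have $\gamma(a_1)\ge\gamma(b_1)$. ∎

*Proof of the lower bound in Theorem 5.* Suppose that a scheme (2) has width at most $N+5$. By Proposition 13 with $K=1$, the conditions $(L_1)$ and $(T_1)$ have a common truth value for each of $S_1,\dots,S_{r+1}$.

Neighbours share their past or their future, so they agree on $(L_1)$ or on $(T_1)$. The common truth value is therefore constant along the sequence. It is false for $S_1$, which has the future of the original system, and true for the trivial realization $S_{r+1}$. This is a contradiction.

For general $m\ge3$, add $m-3$ decoupled scalar equations of the form $x^+=u$. The system remains flat and has $m+4$ states. All arguments of this section remain valid. They use only the equations satisfied by $X_k$ and $Y_k$, the independence of the functions involved, and the value $\gamma=0$ of nonzero linear combinations of $a,b$ for the original system. Finally, prolong one input $n-m-4$ times. This is a forward-equivalence and does not change the reversal schemes. ∎

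The obstruction also survives steps that mix the two directions of time. Call two realizations *$q$-close* if the state and input of each are functions of the shifts of orders $-q,\dots,q$ of the state and input of the other.

**Corollary 14.** *Let $N\ge2$ and $q\ge0$. Consider a finite sequence of realizations that starts with $\Lambda_N$ and ends with a trivial realization. Suppose that any two neighbours share the past, share the future, or are $q$-close. Then some member has at least $N+6-2q$ states.*

*Proof.* Suppose that all members have at most $N+6-K$ states, where $K=2q+1$. Since $\Lambda_N$ has seven states, $K\le N-1$. For $1\le k<N$, equations (5) and (12) give
$$\alpha(Y_k)=\max\{\alpha(a_{k+1}),\ \alpha(b_{k+1},c_{[N-k-1]})+1\}.$$
Thus $\alpha(Y_k)-\alpha(Y_{k+1})$ equals $0$ if $(L_{k+1})$ holds, and $1$ otherwise.

By Proposition 13, the number $\alpha(Y_1)-\alpha(Y_{K+1})$ therefore equals $0$ or $K$ for every member. It equals $K$ for the first member and $0$ for the last.

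As in the preceding proof, a step that preserves the past or the future does not change this number. A step between $q$-close realizations changes each order $\alpha$ by at most $q$, and hence changes the number by at most $2q<K$. So it cannot pass from $K$ to $0$. ∎

## 5. Conclusion

Forward-equivalence and time reversal together reach every system that is flat around an equilibrium. The tests for forward- and backward-flatness, however, work within the original state dimension, and this feature cannot be extended to general flatness. With seven states and three inputs, the intermediate systems may have to be arbitrarily large, however often time is reversed, and even if two-sided steps of bounded order are admitted. For the two-input systems $\Gamma_N$, one additional state suffices, but the number of reversals then grows linearly in $N$.

These bounds concern transformations that are regular at the equilibrium, and they do not address tests based on other principles. We have not determined whether the width is bounded in terms of $n$ for all flat two-input systems.
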